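\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pv}{\mathsf{p}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
\LARGE Exact Inference for Logistic Regression with Fixed Integer Designs: Efficiency and Its Arithmetic Obstruction
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

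\begin{abstract}
One-sided inference on a logistic regression coefficient is sensitive to the bias caused by many nuisance parameters. Conditioning on their sufficient statistic gives confidence bounds with exact coverage, but it can discard information. We bound this loss for every integer nuisance design, sample size and parameter value. A fixed fraction of the information can be lost only if some integer vector lies within weighted distance $O(\sqrt H)$ of the nuisance column space and has a residual correlated with that of the covariate of interest. Here $H$ is the entropy of the sufficient statistic. Under a condition excluding such vectors and a Lindeberg-type condition, the exact bounds and the conditional maximum likelihood estimator are asymptotically efficient. We verify the arithmetic condition for fixed effects on graphs with a spectral gap and on complete multiway arrays with comparable variances, as soon as the total response variance per parameter diverges. For logits bounded in mean square, it also holds with high probability for $o(n/\log n)$ noisy bounded covariates with a bounded covariance spectrum, and for as many interactions of bounded order among independent binary attributes. The condition cannot be dropped: there are nearly orthogonal $\pm1$ designs with $O(\log n)$ columns on which every exactly similar test has trivial power.
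\end{abstract}

\section{Introduction}

Logistic regression is often used to decide the sign of one effect after adjusting for many others. We observe independent responses
\begin{equation}\label{eq:model}
Y_i\sim\text{Bernoulli}(\mu_i),\qquad \log\frac{\mu_i}{1-\mu_i}=\eta_i\equiv\theta x_i+z_i^\top\gamma,\qquad i\in[n],
\end{equation}
where $x_i\in\R$ and $z_i\in\Z^p$ are deterministic. The scalar $\theta$ is of interest, and $\gamma\in\R^p$ is a nuisance parameter whose dimension may grow with $n$. Integer covariates include factors, counts, genotypes, fixed effects and their interactions.

When $p$ is large, the Maximum Likelihood Estimator (MLE) can be badly biased \citep{sur}. \citet{zhang} stressed that this harms one-sided inference most, because the errors in the two tails no longer offset each other. They proposed to select a submodel and to fit a bias corrected MLE on it. For deterministic designs with $p^2\log n=o(n)$, they gave bias orders and asymptotic normality, and they supported the gain in one-sided coverage by simulation. For independent and identically distributed data, the jackknife reaches dimensions of about $n^{2/3}$ \citep{lin}. The goal behind such corrections is a confidence bound that has the nominal coverage and loses no efficiency. This paper studies the fixed designs on which that goal can be met with no coverage error at all.

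\subsection{Problem formulation}

Let $Z$ be the matrix with rows $z_i^\top$, and let $T\equiv Z^\top Y$. The law of $Y$ given $T$ is free of $\gamma$, which is the basis of exact logistic regression \citep{cox,mehta}. Conditioning is also unavoidable. Call a test \emph{similar} if its null rejection probability equals $\alpha$ for all $\gamma$ in an open set. The functions $\gamma\mapsto\exp(\gamma^\top t)$ are linearly independent, so a similar test has null rejection probability $\alpha$ given each value of $T$. The cost of exactness is therefore the information about $\theta$ that is lost by conditioning on $T$.

This cost has been studied mainly in fixed dimension and for independent strata \citep{andersen,liang,sartori}. A recent preprint shows that conditioning on the number of events has a relative cost of $O(1/n)$ \citep{events}. For general discrete designs, exact conditioning is known to be fragile \citep{brazzale}. In growing dimension, the usual route is to approximate the distribution of $T$ pointwise. The saddlepoint bounds of \citet{tang} for the joint density have errors of order $p^4/n$, or $p^3/n$ under further assumptions. Lattice local limit theorems are available for suitably structured matrices \citep{barvinok,kuperberg}. For two-way fixed effects and networks, common remedies are to condition only within quadruples of observations \citep{charbonneau,graham,jochmans}, or to correct the MLE when both dimensions of a panel grow proportionally \citep{fernandez}. We know of no general criterion for the efficiency of exact inference on a given large design.

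\subsection{Main results and contributions}

Our criterion concerns integer vectors that are almost, but not exactly, linear combinations of the nuisance covariates.

\begin{itemize}
\item Theorem~\ref{thm:loss} bounds the fraction of information lost, with no assumption on the integer design or on the parameters. A substantial loss forces an integer vector to lie within distance $O(\sqrt H)$ of the column space of $Z$, with a residual correlated with that of $x$, where $H$ is the entropy of $T$. The order $\sqrt H$ is optimal. In the other direction, such a vector at a small constant distance causes a loss, up to a Lindeberg term.

\item Theorem~\ref{thm:eff} shows that, when such vectors are excluded and a Lindeberg-type condition holds, the exact confidence bounds and the conditional MLE are asymptotically efficient. The success probabilities may tend to zero, and $\gamma$ need not be consistently estimable. Proposition~\ref{prop:bad} shows that no eigenvalue or leverage condition can replace the arithmetic one, even for $p\asymp\log n$.

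\item Theorem~\ref{thm:designs} verifies the arithmetic condition in four settings. For fixed effects on graphs with a spectral gap, and on complete arrays with comparable variances, it is enough that $p=o\{\sum_i\var(Y_i)\}$. For two classes of random designs, one with noisy entries and one with interactions, it is enough that $p\log n=o(n)$ and that the logits are bounded in mean square.
\end{itemize}

The proof does not approximate the distribution of $T$. From a function of $T$ that carries information about $\theta$, we build an approximate eigenvector of the translations by $z_1,\ldots,z_n$. Its Fourier transform yields the integer vector.

Several ingredients have precedents. Entropy increments are used to compare a random walk with its translates in the study of harmonic functions \citep{benjamini,ozawa}. Our arithmetic quantity is a relative of the least common denominator of a subspace \citep{rudelson}. The rigidity property in Section~\ref{sec:designs} is in the spirit of \citet{friedgut} and of coboundary expansion \citep{meshulam}. The decoupling used for interactions is familiar from polynomial anti-concentration \citep{costello}.

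\subsection{Organization and notations}

Section~\ref{sec:general} gives the general results, Section~\ref{sec:designs} applies them, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the Supplementary Materials that follow.

Put $w_i\equiv\mu_i(1-\mu_i)$ and $W\equiv\sum_iw_i$. On $\R^n$ we use the weighted inner product $\langle a,b\rangle\equiv\sum_iw_ia_ib_i$, with norm $\|\cdot\|$ and distance $\dist$. The unweighted $\ell^2$ norm is $\|\cdot\|_2$. The column space of $Z$ is $\V$, and the columns need not be linearly independent. The distance from $t\in\R$ to $\Z$ is $|t|_\T$. We write $\ee(t)\equiv\exp(2\pi\ii t)$, so that
\[
4|t|_\T\le|\ee(t)-1|\le2\pi|t|_\T .
\]
Entropy is measured in nats, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The design and the parameters may depend on $n$.

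\section{Methodology conditional on the sufficient statistic}\label{sec:general}

For $\vartheta\in\R$, let $Q_\vartheta$ be the distribution on $\{y\in\{0,1\}^n:Z^\top y=T\}$ with masses proportional to $\exp(\vartheta x^\top y)$. Then $Q_\theta$ is the law of $Y$ given $T$. With an independent $\zeta$ uniform on $(0,1)$, the exact one-sided p-value and lower confidence bound are
\[
\pv(\vartheta)\equiv Q_\vartheta(x^\top y>x^\top Y)+\zeta\,Q_\vartheta(x^\top y=x^\top Y),\qquad
\widehat\theta_\alpha\equiv\inf\{\vartheta:\pv(\vartheta)>\alpha\}\in[-\infty,\infty].
\]
The function $\pv$ is continuous and nondecreasing, and $\pv(\theta)$ is uniform. This gives the classical identity
\begin{equation}\label{eq:exact}
\Pr(\widehat\theta_\alpha\le\theta)=1-\alpha\qquad\text{for all }n,\ x,\ Z,\ \theta,\ \gamma\text{ and }\alpha\in(0,1).
\end{equation}
In particular, $\widehat\theta_{1/2}$ is median unbiased. Taking $\zeta=1$ gives a conservative bound without randomization. The conditional MLE $\widehat\theta_{\rm c}$ maximizes $Q_\vartheta(\{Y\})$.

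Assume throughout that $x\notin\V$, so that $\theta$ is identified. Let $f$ be the residual of $x$ after weighted projection onto $\V$, and define
\[
J\equiv\|f\|^2,\qquad u\equiv f/\sqrt J,\qquad S\equiv\sum_iu_i(Y_i-\mu_i).
\]
Thus $1/J$ is the Cram\'er--Rao bound for $\theta$ when $\gamma$ is unknown, and $S$ is the standardized efficient score. Since $x^\top Y-\sqrt J\,S$ is a function of $T$, the information in the conditional likelihood is
\[
\E\{\var(x^\top Y\mid T)\}=J(1-\cL),\qquad\text{where}\quad\cL\equiv\var\{\E(S\mid T)\}\in[0,1].
\]
We compare the loss $\cL$ with two functions of a radius $R>0$:
\begin{align*}
\rho(R)&\equiv R^{-1}\sup\{\langle u,v\rangle:v\in\V+\Z^n,\ \|v\|\le R\},\\
\Lambda(R)&\equiv\Big\{\sum_iw_iu_i^2\min(1,R^2u_i^2)\Big\}^{1/4}.
\end{align*}
Both take values in $[0,1]$. Because $u\perp\V$, the quantity $R\rho(R)$ is also the supremum of $\langle u,k\rangle$ over all $k\in\Z^n$ with $\dist(k,\V)\le R$. The function $\Lambda$ is a Lindeberg term, which is small when $u$ is spread over many observations.

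\begin{Theorem}\label{thm:loss}
Let $H$ be the entropy of $T$. For every integer matrix $Z$, every $x\notin\V$, every $(\theta,\gamma)$ and every $R>0$,
\[
\tfrac25\,\rho(1/13)-5\Lambda(1)\ \le\ \sqrt{\cL}\ \le\ 2\rho(R)+13\,(H/R^2)^{1/4}.
\]
\end{Theorem}

The upper bound can be read as an inverse theorem. If $\cL\ge\epsilon^2$, take $R=(26/\epsilon)^2\sqrt H$. Then $\rho(R)\ge\epsilon/4$. Hence some integer vector lies within distance $R$ of $\V$, and its residual has correlation at least $\epsilon/5$ with $f$.

\begin{Remark}\label{rem:pairs}
The order $\sqrt H$ cannot be reduced. Consider $n/2$ matched pairs, each with its own intercept, with $x=(1,0)$, and with the same fixed success probabilities $\mu_1\ne\mu_2$. A direct calculation gives $H\asymp n$ and
\[
\cL=\frac{(\mu_1-\mu_2)^2}{w_1+w_2+(\mu_1-\mu_2)^2}.
\]
The within-pair differences of any $v\in\V+\Z^n$ are integers, so the sum of their absolute values is at most $C\|v\|^2$. Thus $\rho(R)\le CR/\sqrt n$, which vanishes whenever $R^2=o(H)$, although $\cL$ does not.
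\end{Remark}

For the asymptotic theory we replace $H$ by the explicit quantity
\[
D\equiv\sum_{j=1}^p\log\Big(2+\sum_{i=1}^nw_iz_{ij}^2\Big).
\]
An integer random variable with variance $s$ has entropy at most $\frac12\log\{2\pi e(s+1/12)\}$, as is seen by adding an independent uniform variable and comparing with a Gaussian. Hence $H\le2D$. For bounded covariates, $D=O(p\log n)$.

\begin{Assumption}\label{as:lind}
We have $W\to\infty$, $\max_i|u_i|=O(1)$, and
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sum_iw_iu_i^2\,1\{Wu_i^2>M\}=0 .
\]
\end{Assumption}

Assumption~\ref{as:lind} prevents a few observations from carrying the information. Its last part holds if the weighted kurtosis $W\sum_iw_if_i^4/J^2$ of the residual is bounded. It implies that $\Lambda(R_n)\to0$ whenever $R_n^2=o(W)$.

\begin{Assumption}\label{as:arith}
There are radii $R_n$ such that $D=o(R_n^2)$ and $\rho(R_n)\to0$.
\end{Assumption}

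This is the arithmetic condition. Section~\ref{sec:designs} shows how to check it without reference to $u$.

\begin{Theorem}\label{thm:eff}
Under Assumptions~\ref{as:lind} and~\ref{as:arith}, $\E(e^{hS}\mid T)\to e^{h^2/2}$ in probability for every $h\in\R$. In particular, $S$ is asymptotically standard normal, both conditionally on $T$ and unconditionally. Moreover, for every fixed $\alpha\in(0,1)$,
\[
\sqrt J\,(\widehat\theta_\alpha-\theta)=S-\Phi^{-1}(1-\alpha)+o_P(1)
\qquad\text{and}\qquad
\sqrt J\,(\widehat\theta_{\rm c}-\theta)=S+o_P(1).
\]
The first expansion also holds with $\zeta=1$.
\end{Theorem}

Thus the exact bound behaves like the Wald bound of an unbiased estimator that attains the Cram\'er--Rao bound. It is also optimal for testing. Let $P_h$ be the distribution with logits $\eta+hu$, which belongs to model~\eqref{eq:model} and has coefficient $\theta+h/\sqrt J$. For $h>0$, the Neyman--Pearson test of $P_0$ against $P_h$ rejects for large $S$ and has limiting power $\Phi\{h-\Phi^{-1}(1-\alpha)\}$. By Theorem~\ref{thm:eff} and contiguity, the exact test has the same limiting power.

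The next result shows that a design can be ideal by the usual regression criteria and still allow no useful exact inference.

\begin{Proposition}\label{prop:bad}
There are designs $X=(x,Z)$ with entries in $\{-1,1\}$, an intercept, $p=\lceil4\log_2n\rceil+1$ and $\|n^{-1}X^\top X-I\|_{\rm op}\to0$, for which $x^\top Y$ is a function of $T$. On these designs $\cL=1$ at every parameter value, and every similar test of a value of $\theta$ has power equal to its size.
\end{Proposition}

\section{Exact inference for large-dimensional designs}\label{sec:designs}

\subsection{Rigid designs}

For $K\ge1$, we call $Z$ \emph{$K$-rigid} with respect to the weights $w_i$ if
\[
\dist(k,\V\cap\Z^n)\le K\dist(k,\V)\qquad\text{for all }k\in\Z^n\text{ with }\dist(k,\V)\le\sqrt W/K .
\]
In words, an integer vector that is nearly in the column space is near an integer vector that is exactly in it.

\begin{Proposition}\label{prop:rigid}
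If $Z$ is $K$-rigid, then $\rho(R)\le2K\Lambda(KR)$ for all $R\le\sqrt W/K$. Consequently, Assumption~\ref{as:arith} follows from Assumption~\ref{as:lind} if $Z$ is $K$-rigid for a constant $K$ and $D=o(W)$.
\end{Proposition}

\subsection{Fixed effects, noisy covariates and interactions}

We consider four settings. A family of sets is \emph{hierarchical} if it contains all subsets of its members.

\medskip\noindent\textbf{Setting A (fixed effects on a graph).}
The observations are the edges of a loopless multigraph on $[p]$, and an edge $i=(a,b)$ has $z_i^\top\gamma=\gamma_a-\gamma_b$. Let $\deg(a)$ be the sum of $w_i$ over the edges at $a$. We assume a spectral gap: for all $\xi\in\R^p$,
\begin{equation}\label{eq:gap}
\sum_{i=(a,b)}w_i(\xi_a-\xi_b)^2\ge c\sum_a\deg(a)(\xi_a-\bar\xi)^2,
\end{equation}
where $\bar\xi$ is the degree-weighted mean. We also allow the model in which all edges have $z_i^\top\gamma=\gamma_a+\gamma_b$. In that case~\eqref{eq:gap} is required of the bipartite double cover, where each edge $(a,b)$ gives two edges of the same weight, joining $(a,+)$ to $(b,-)$ and $(a,-)$ to $(b,+)$.

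\medskip\noindent\textbf{Setting B (multiway fixed effects).}
The observations are the cells of a complete array $[n_1]\times\cdots\times[n_q]$, with $q$ fixed and $\max_iw_i\le C\min_iw_i$. For each $A$ in a hierarchical family $\cA$ of subsets of $[q]$, the matrix $Z$ has an indicator column for every combination of levels of the factors in $A$.

\medskip\noindent\textbf{Setting C (noisy covariates).}
The matrix $Z$ has an intercept. Its other entries are independent integer random variables bounded by $C$, and each has its own distribution, which gives probability at least $c$ to each of two consecutive integers. After its columns are centered, $\E Z$ has operator norm at most $C\sqrt n$.

\medskip\noindent\textbf{Setting D (interactions).}
Subject $i$ has binary attributes $a_{i1},\ldots,a_{iq}$. All $a_{ij}$ are independent, $\Pr(a_{ij}=1)=\nu_j\in[c,1-c]$, and $q$ may grow. The columns of $Z$ are the products $\prod_{j\in A}a_{ij}$ for $A$ in a hierarchical family $\cA$ of sets of bounded size.

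\medskip
In Settings C and D, randomness serves only to describe a class of designs. Inference is conditional on the realized $Z$.

\begin{Theorem}\label{thm:designs}
(i) In Settings A and B, $Z$ is $K$-rigid for a constant $K$, and $p=o(W)$ implies $D=o(W)$.

(ii) In Settings C and D, suppose that $p\log n=o(n)$, and fix $C_0>0$. There are a constant $K$ and sets of designs with probability tending to one on which $Z$ is $K$-rigid and $D=o(W)$, simultaneously for all logits with $\sum_i\eta_i^2\le C_0n$.

In case (i) with $p=o(W)$, and in case (ii) along any sequence of such designs and logits, the conclusions of Theorem~\ref{thm:eff} hold under Assumption~\ref{as:lind}.
\end{Theorem}

Setting A contains the Bradley--Terry model. After a change of sign on one side of a bipartite graph, it also contains the Rasch model and the two-way panel logit, including incomplete layouts. Its second version contains the network model of \citet{graham}. If all pairs of the $p$ nodes are observed and all $w_i$ are of a common order $\bar w$, then~\eqref{eq:gap} holds by comparison with equal weights. The requirement $p=o(W)$ becomes $p\bar w\to\infty$, so the expected degree of a sparse network may diverge arbitrarily slowly.

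Setting B contains three-way panels with effects $\gamma_{ab}+\gamma'_{at}+\gamma''_{bt}$. With bounded logits, it suffices that the three dimensions diverge, at any relative rates.

Setting C contains every $0/1$ matrix whose sample covariance has bounded operator norm, once each entry has been flipped with a small fixed probability. Setting D is motivated by interaction models such as the one in the data analysis of \citet{zhang}. In both, $x$ and $\gamma$ may be chosen after seeing $Z$, and no sparsity or model for $x$ is required.

\begin{Remark}
Neither dimension condition can be relaxed from $o(\cdot)$ to $O(\cdot)$. The matched pairs of Remark~\ref{rem:pairs} belong to Setting B and have $p\asymp W$. For a uniformly random $0/1$ matrix with $p\ge Cn/\log n$ and $C$ large, $T$ determines $Y$ with high probability \citep{erdos}.

Nor can the spectral gap be omitted. Put $p$ teams on a cycle, let each host the next $m$ times, and let $\theta$ be a fixed home advantage, with $\gamma=0$. The constant vector with entries $1/p$ belongs to $\V+\Z^n$, is parallel to $u$, and has squared norm at most $m/(4p)$. If $m\to\infty$ and $m=o(p)$, then $p=o(W)$. Yet $\rho(1/13)\to1$, so Theorem~\ref{thm:loss} gives $\liminf\cL\ge4/25$.
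\end{Remark}

\begin{Remark}
If there are more integer covariates than observations, a selection rule such as the split intersection Lasso of \citet{zhang} can be run on a separate part of the sample. Given its output, the remaining observations have a deterministic design. By~\eqref{eq:exact}, the one-sided coverage error is then at most the probability of underfitting. When the selected model does not underfit, the results above apply to the remaining observations under their stated conditions.
\end{Remark}

\section{Discussion}\label{sec:discussion}

For a fixed integer design, the cost of exact one-sided inference is controlled by how integer vectors approach the nuisance column space. On rigid designs with $D=o(W)$, and under a Lindeberg-type condition, exact coverage costs no first-order efficiency. On other designs it can cost all the information, even with logarithmically many nearly orthogonal covariates.

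There are three limits. First, the two bounds in Theorem~\ref{thm:loss} use different radii, a constant and $\sqrt H$, so they do not decide every design. Second, the nuisance covariates must lie on a grid, since for generic real covariates $T$ determines $Y$. Third, the results are statistical. We make no claim about the cost of computing the conditional distribution.

\appendix
\section*{Supplementary Materials}

\section{The slopes of a function of the sufficient statistic}

The following lemma is the main step. It holds for independent Bernoulli variables with any means $\mu_i\in(0,1)$.

\begin{Lemma}\label{lem:main}
Let $H>0$ be an upper bound on the entropy of $T$. Let $F:\Z^p\to\R$ satisfy $\var F(T)\le1$, and put
\[
b_i\equiv\E\{F(T)\mid Y_i=1\}-\E\{F(T)\mid Y_i=0\}.
\]
Then $\|b\|\le1$, and for every $\lambda\ge2\sqrt H$ there is $v\in\V+\Z^n$ with $\|v-\lambda b\|^2\le80\lambda\sqrt H$.
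\end{Lemma}

\begin{proof}
Expand $F(T)$ in the orthonormal product basis:
\begin{equation}\label{eq:walsh}
F(T)=\sum_{A\subseteq[n]}\widehat F_A\prod_{j\in A}\frac{Y_j-\mu_j}{\sqrt{w_j}} .
\end{equation}
Then $\sqrt{w_i}\,b_i=\widehat F_{\{i\}}$ and $\sum_{A\ne\varnothing}\widehat F_A^2\le1$, so $\|b\|\le1$.

For $I\subseteq[n]$, let $T_I\equiv\sum_{j\in I}Y_jz_j$, and let $\mathcal H(I)$ be its entropy. Adding an independent variable cannot decrease entropy, so $\mathcal H(I)\le H$. For all $t\in\Z^p$, define
\[
\phi_I(t)\equiv\Pr(T_I=t)^{1/2},\qquad F_I(t)\equiv\E F(t+T_{[n]\setminus I}),\qquad\psi_I(t)\equiv\ee\{\lambda F_I(t)\}\,\phi_I(t).
\]
Both $\phi_I$ and $\psi_I$ are unit vectors in $\ell^2(\Z^p)$. Let $U_i$ be the translation $(U_i\psi)(t)=\psi(t+z_i)$. Given $i$ and $I$, write $B=I\setminus\{i\}$ and $B^+=I\cup\{i\}$, and set
\[
r(t)\equiv F_{B^+}(t+z_i)-F_{B^+}(t)-b_i,\qquad s_i(I)\equiv\|r\phi_B\|_2,\qquad d_i(I)\equiv\|U_i\phi_B-\phi_B\|_2 .
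\]

\emph{Step 1: an approximate eigenvector.} We claim that, for all $i$ and $I$,
\begin{equation}\label{eq:eigen}
\|U_i\psi_I-\ee(\lambda b_i)\psi_I\|_2\le7d_i(I)+4\pi\lambda s_i(I).
\end{equation}
Abbreviate $d=d_i(I)$ and $s=s_i(I)$, and put $\Delta=U_iF_I-F_I-b_i$. By the triangle inequality, the left side of~\eqref{eq:eigen} is at most
\[
\|U_i\phi_I-\phi_I\|_2+\|\{\ee(\lambda\Delta)-1\}\phi_I\|_2 .
\]
The value $\phi_{B^+}(t)$ lies between $\phi_B(t)$ and $\phi_B(t-z_i)$. Hence $\|\phi_I-\phi_B\|_2\le d$, whether or not $i\in I$. Replacing $\phi_I$ by $\phi_B$ costs at most $2d$ in each term, which gives the bound
\[
5d+\|\{\ee(\lambda\Delta)-1\}\phi_B\|_2 .
\]
If $i\in I$, then $\Delta=r$, and the last norm is at most $2\pi\lambda s$. If $i\notin I$, then $F_I=(1-\mu_i)F_{B^+}+\mu_iU_iF_{B^+}$. Therefore $\Delta=(1-\mu_i)r+\mu_iU_ir$, and
\[
|\ee(\lambda\Delta)-1|\le2\pi\lambda|r|+\min(2,\,2\pi\lambda|U_ir|).
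\]
The first term contributes $2\pi\lambda s$. In the second, replace $\phi_B$ by $U_i\phi_B$ at a cost of $2d$. What remains is at most $2\pi\lambda\|U_i(r\phi_B)\|_2=2\pi\lambda s$. This proves~\eqref{eq:eigen}.

\emph{Step 2: averaging over $I$.} Let $\E_\tau$ denote expectation over a random set $I$ that contains each index independently with probability $\tau\le1/2$. We have
\[
r(T_B)+b_i=\E\{F(T)\mid Y_B,Y_i=1\}-\E\{F(T)\mid Y_B,Y_i=0\}.
\]
By~\eqref{eq:walsh}, $w_is_i(I)^2$ is thus the sum of $\widehat F_A^2$ over the sets $A$ with $i\in A$, $|A|\ge2$ and $A\setminus\{i\}\subseteq I$. It follows that
\begin{equation}\label{eq:s}
\E_\tau\sum_iw_is_i(I)^2=\sum_{|A|\ge2}|A|\,\tau^{|A|-1}\widehat F_A^2\le2\tau .
\end{equation}

Next, $\mathcal H(B^+)-\mathcal H(B)$ is the mutual information between $Y_i$ and $T_{B^+}$. It is the average Kullback--Leibler divergence of the two conditional laws of $T_{B^+}$ from their mixture. Since $\mathrm{KL}(P,Q)\ge\|\sqrt P-\sqrt Q\|_2^2$,
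\[
\mathcal H(B^+)-\mathcal H(B)\ge(1-\mu_i)\|\phi_B-\phi_{B^+}\|_2^2+\mu_i\|U_i^{-1}\phi_B-\phi_{B^+}\|_2^2\ge w_id_i(I)^2 .
\]
The last step minimizes the middle expression over all vectors in place of $\phi_{B^+}$. The polynomial $G(\tau)\equiv\E_\tau\mathcal H(I)$ satisfies $G(0)=0$, $G\le H$ and
\[
G'(\tau)=\E_\tau\sum_i\{\mathcal H(I\cup\{i\})-\mathcal H(I\setminus\{i\})\}.
\]
Put $\delta=\sqrt H/\lambda\le1/2$. By the mean value theorem, there is $\tau\in(0,\delta)$ with
\begin{equation}\label{eq:d}
\E_\tau\sum_iw_id_i(I)^2\le G'(\tau)\le H/\delta .
\end{equation}
Combining~\eqref{eq:eigen}, \eqref{eq:s} and~\eqref{eq:d}, we find one set $I$ such that
\begin{equation}\label{eq:total}
\sum_iw_i\|U_i\psi_I-\ee(\lambda b_i)\psi_I\|_2^2\le98H/\delta+64\pi^2\lambda^2\delta\le1280\,\lambda\sqrt H .
\end{equation}

\emph{Step 3: choosing a frequency.} Let $\widehat\psi(\omega)=\sum_t\psi_I(t)\,\ee(-\omega^\top t)$ for $\omega\in[0,1]^p$. By Parseval's identity, $|\widehat\psi|^2$ is a probability density, and the left side of~\eqref{eq:total} equals
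\[
\int_{[0,1]^p}\sum_iw_i\,|\ee(z_i^\top\omega)-\ee(\lambda b_i)|^2\,|\widehat\psi(\omega)|^2\,d\omega .
\]
Hence some $\omega$ satisfies $16\sum_iw_i|z_i^\top\omega-\lambda b_i|_\T^2\le1280\lambda\sqrt H$. Take $v=Z\omega+k$, where $k_i$ is an integer nearest to $\lambda b_i-z_i^\top\omega$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:loss} and Proposition~\ref{prop:rigid}}

We first note that every $a\in\R^n$ with $\|a\|\le R$ satisfies
\begin{equation}\label{eq:lind}
\sum_iw_i|u_i|\min(|a_i|,a_i^2)\le2R\Lambda(R).
\end{equation}
Write $\Lambda=\Lambda(R)$. The indices with $R|u_i|\le\Lambda$ contribute at most $(\Lambda/R)\|a\|^2\le R\Lambda$. For the other indices $\min(1,R^2u_i^2)\ge\Lambda^2$, so their sum of $w_iu_i^2$ is at most $\Lambda^2$. By the Cauchy--Schwarz inequality, they also contribute at most $R\Lambda$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:loss}]
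We may assume that $\cL>0$, and hence that $H>0$. We may also assume that $R\ge160\sqrt H$, since otherwise the bound exceeds one. Apply Lemma~\ref{lem:main} with $\lambda=R/2$ and $F(T)=\E(S\mid T)/\sqrt\cL$, extended by zero off the support of $T$. Then
\[
\sqrt\cL=\E\{SF(T)\}=\langle u,b\rangle .
\]
The resulting $v$ satisfies $\|v-\lambda b\|\le\lambda(160\sqrt H/R)^{1/2}\le\lambda$, so $\|v\|\le R$. Therefore
\[
\langle u,b\rangle\le\lambda^{-1}\{\langle u,v\rangle+\|v-\lambda b\|\}\le2\rho(R)+(160\sqrt H/R)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:loss}]
Let $v=Z\omega+k$ with $k\in\Z^n$ and $\|v\|\le1/13$. Put $a=2\pi v$, so that $\|a\|\le1/2$. The variable $\Psi=\exp(\ii a^\top Y)=\ee(\omega^\top T)$ is a function of $T$ of modulus one. Hence $|\E(S\Psi)|\le\sqrt\cL$.

Let $\varphi_j=1+\mu_j(e^{\ii a_j}-1)$. Then $|\varphi_j|^2=1-w_j|e^{\ii a_j}-1|^2$, which gives $\prod_j|\varphi_j|^2\ge1-\|a\|^2\ge3/4$. By independence,
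\[
\E(S\Psi)=\Big(\prod_j\varphi_j\Big)\sum_jw_ju_j\frac{e^{\ii a_j}-1}{\varphi_j}.
\]
Moreover,
\[
\Big|\frac{e^{\ii a_j}-1}{\varphi_j}-\ii a_j\Big|\le|e^{\ii a_j}-1-\ii a_j|+\frac2{\sqrt3}|e^{\ii a_j}-1|^2\le5\min(|a_j|,a_j^2).
\]
Using~\eqref{eq:lind} with $R=1/2$, we obtain $\sqrt\cL\ge\sqrt3\,\pi\langle u,v\rangle-5\Lambda(1)$. Take the supremum over $v$ and use $\sqrt3\,\pi/13>2/5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Let $v=Z\omega+k$ with $k\in\Z^n$ and $\|v\|\le R\le\sqrt W/K$. By rigidity, there is $k'\in\V\cap\Z^n$ with $\|k-k'\|\le KR$. The vector $a=k-k'$ has integer entries, so $|a_i|=\min(|a_i|,a_i^2)$. By~\eqref{eq:lind},
\[
\langle u,v\rangle=\langle u,a\rangle\le2KR\,\Lambda(KR).
\]
For the second statement, take $R_n^2=\sqrt{DW}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:eff}}

Let $P_h$ have logits $\eta+hu$, and let $M(h)\equiv\E e^{hS}$, so that $dP_h/dP_0=e^{hS}/M(h)$. Restrict $h$ to a fixed bounded interval containing zero, and let $w_i(h)$ be the variance of $Y_i$ under $P_h$. The logarithm of a Bernoulli variance is a $1$-Lipschitz function of the logit. Since $\max_i|u_i|=O(1)$, it follows that
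\begin{equation}\label{eq:weights}
C_1^{-2}w_i\le w_i(h)\le C_1^2w_i\qquad\text{and}\qquad|w_i(h)-w_i|\le Cw_i|u_i|
\end{equation}
for a constant $C_1$. Put $\epsilon_n^2\equiv\sum_iw_iu_i^4\le C\Lambda(1)^4\to0$. Then
\[
(\log M)''(h)=\sum_iw_i(h)u_i^2=1+O(\epsilon_n),
\]
so $M(h)\to e^{h^2/2}$ and $S$ converges in distribution to $N(0,1)$.

\emph{Step 1: the law of $T$ hardly depends on $h$.} Fix $A\subseteq\Z^p$, and let $b$ be the vector of Lemma~\ref{lem:main} for $F=1_A$, computed under $P_h$. By~\eqref{eq:weights}, $\|b\|\le C_1$ and
\[
\frac d{dh}P_h(T\in A)=\sum_iw_i(h)u_ib_i=\langle u,b\rangle+O(\epsilon_n).
\]
Also by~\eqref{eq:weights}, the entropy of $T$ under $P_h$ is at most $CD$. For large $n$, apply the lemma under $P_h$ with $\lambda=R_n/(2C_1)$. It gives $v\in\V+\Z^n$ with
\[
\|v-\lambda b\|\le C(R_n\sqrt D)^{1/2}=o(R_n).
\]
Thus $\|v\|\le R_n$ for large $n$, and
\[
|\langle u,b\rangle|\le C\rho(R_n)+C(D/R_n^2)^{1/4}\to0,
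\]
uniformly in $A$ and $h$. Integrating in $h$ shows that the total variation distance between the laws of $T$ under $P_h$ and $P_0$ tends to zero. Their likelihood ratio is $M_T(h)/M(h)$, where $M_T(h)\equiv\E(e^{hS}\mid T)$. Hence
\begin{equation}\label{eq:mgf}
M_T(h)\to e^{h^2/2}\quad\text{in probability, for every }h\in\R .
\end{equation}

\emph{Step 2: inversion.} Given $T$, the variables $x^\top Y/\sqrt J$ and $S$ differ by a constant. The moment generating function of the score under $Q_{\theta+h/\sqrt J}$ is therefore $s\mapsto M_T(h+s)/M_T(h)$.

Realize all samples on one probability space. Every subsequence has a further subsequence along which~\eqref{eq:mgf} holds almost surely at all rational points, and then at all real points by convexity. The continuity theorem for moment generating functions shows that the law of the score under $Q_{\theta+h/\sqrt J}$ converges to $N(h,1)$ in Kolmogorov distance, in probability. Thus, for any choice of $\zeta\in[0,1]$,
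\[
\pv(\theta+h/\sqrt J)=\Phi(h-S)+o_P(1).
\]
The left side is nondecreasing in $h$ and $\Phi$ is Lipschitz, so this holds uniformly on bounded intervals. Since $S=O_P(1)$, the left side crosses $\alpha$ at $h=S+\Phi^{-1}(\alpha)+o_P(1)$. This is the first expansion.

Finally, the conditional log-likelihood ratio of $\theta+h/\sqrt J$ to $\theta$ is the concave function $hS-\log M_T(h)$. By~\eqref{eq:mgf} and convexity, it equals $hS-h^2/2+o_P(1)$ uniformly on bounded intervals. Its maximizer therefore exists with probability tending to one and equals $S+o_P(1)$. \qed

\section{Proof of Proposition~\ref{prop:bad}}

Let $q=\lceil4\log_2n\rceil$, and let $N$ be a prime in $(2n,4n]$. Choose $\beta$ uniformly from $(\Z/N\Z)^{q+1}$. For $a\in\{-1,1\}^q$, the residues $\beta_0+\sum_j\beta_ja_j$ are uniform and pairwise independent. Let $A_+$ and $A_-$ be the sets of $a$ whose residue is $1$ and $-1$, respectively. Put $m=2^q/N\ge n^3/4$.

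For a product $\chi$ of at most two distinct coordinates, the sum $\sum_{a\in A_\pm}\chi(a)$ has variance at most $m$. Its mean is $m$ for the empty product and zero otherwise. By Chebyshev's inequality and a union bound over these $O(q^2)$ sums, for large $n$ there is a $\beta$ for which each is within $m/\sqrt n$ of its mean. Fix this $\beta$.

Independently for each $i$, draw a uniform sign $x_i$, draw $a_i$ uniformly from the corresponding set $A_\pm$, and put $z_i=(1,a_i)$. The entries of $\E(n^{-1}X^\top X)-I$ are $O(n^{-1/2})$, and each entry of $n^{-1}X^\top X$ has variance at most $1/n$. Hence some realization has $\|n^{-1}X^\top X-I\|_{\rm F}^2=O(q^2/n)\to0$.

By construction, $x^\top Y$ is congruent to $\beta^\top T$ modulo $N$. As $|x^\top Y|\le n<N/2$, the statistic $T$ determines $x^\top Y$. Thus $\cL=1$, and $Q_\vartheta$ does not depend on $\vartheta$. A similar test has conditional rejection probability $\alpha$ under the null, and hence under every parameter value. \qed

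\section{Proof of Theorem~\ref{thm:designs}}

In Settings A and B, each row of $Z$ has a bounded number of nonzero entries, all equal to $\pm1$. Jensen's inequality gives $D\le p\log(2+CW/p)$, which is $o(W)$ if $p=o(W)$. In Settings C and D, we have $D\le Cp\log n$, and $\sum_i\eta_i^2\le C_0n$ implies $W\ge cn$. By Proposition~\ref{prop:rigid}, it remains to prove rigidity. For a given $k\in\Z^n$, write $r=\dist(k,\V)=\|k-Z\omega\|$.

\subsection{Setting A}

Put $\xi_a=\ee(\omega_a)$. For the difference model, $\sum_iw_i|\xi_a-\xi_b|^2\le4\pi^2r^2$. Applying~\eqref{eq:gap} to the real and imaginary parts gives $\sum_a\deg(a)|\xi_a-\bar\xi|^2\le Cr^2$. Let $\ee(t)$ be a point of the unit circle nearest to the mean $\bar\xi$. Then $|\xi_a-\ee(t)|\le2|\xi_a-\bar\xi|$. We can therefore write
\[
\omega=t\mathbf 1+m+\sigma,\qquad m\in\Z^p,\qquad\sum_a\deg(a)\sigma_a^2\le Cr^2 .
\]
The vector $k'=Z(t\mathbf 1+m)=Zm$ lies in $\V\cap\Z^n$, and
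\[
\|k-k'\|\le r+\|Z\sigma\|\le r+\Big\{2\sum_a\deg(a)\sigma_a^2\Big\}^{1/2}\le Cr .
\]
For the sum model, assign $\ee(\pm\omega_a)$ to the vertex $(a,\pm)$ of the double cover and repeat the argument. The mean is now real, so we may take $t\in\{0,1/2\}$. Then $Z(t\mathbf 1+m)$ is again an integer vector.

\subsection{Setting B}

The weights are comparable, so it is enough to work with the unweighted norm. For a base cell $o$ and a function $v$ on the array, define
\[
(\Pi_ov)(a)\equiv\sum_{A\in\cA}\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,v(a_B,o_{[q]\setminus B}).
\]
The map $\Pi_o$ takes values in $\V$ and preserves integrality. If the outer sum ran over all $A\subseteq[q]$, it would return $v(a)$, by M\"obius inversion. For $v\in\V$, the terms with $A\notin\cA$ vanish. Hence $\Pi_o$ fixes $\V$, and
\[
k-\Pi_ok=(k-Z\omega)-\Pi_o(k-Z\omega).
\]
If $a$ and $o$ are independent uniform cells, then each $(a_B,o_{[q]\setminus B})$ is uniform. The double sum has at most $3^q$ terms. By Minkowski's inequality, some $o$ therefore satisfies $\|k-\Pi_ok\|_2\le(1+3^q)\|k-Z\omega\|_2$.

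\subsection{A criterion for random designs}

For random rows $z_i\in\Z^p$, put
\[
|\omega|_*^2\equiv\frac1n\sum_i\E(z_i^\top\omega)^2,\qquad
\varepsilon(\omega)\equiv\frac1n\sum_i\E|z_i^\top\omega|_\T^2,\qquad
d_*(\omega)\equiv\inf_{m\in\Z^p}|\omega-m|_* .
\]

\begin{Lemma}\label{lem:random}
Suppose that the rows are independent with bounded entries, that $p\log n=o(n)$, and that $|\cdot|_*$ is a norm. Suppose further that
\begin{itemize}
\item[(a)] almost surely, $(z_i^\top\omega)^2\le Cp|\omega|_*^2$ for all $i$ and $\omega$;
\item[(b)] $|m|_*\ge c$ for all nonzero $m\in\Z^p$;
\item[(c)] $d_*(\omega)^2\le C\varepsilon(\omega)$ whenever $\varepsilon(\omega)\le c$.
\end{itemize}
Then there is a constant $K$ such that, with probability tending to one, $Z$ is $K$-rigid for all logits with $\sum_i\eta_i^2\le C_0n$.
\end{Lemma}

\begin{proof}
We use the matrix Chernoff inequality \citep{tropp}. It states that a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $L$ and with total expectation $nI$, has norm above $2n$ with probability at most $p(e/4)^{n/L}$. By (a), it applies to the whitened rows with $L=Cp$. Thus, with probability tending to one,
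\begin{equation}\label{eq:upper}
\|Z\omega\|_2^2\le2n|\omega|_*^2\qquad\text{for all }\omega .
\end{equation}

Let $3c_0$ be the constant in (b). By (c), there is $c_1>0$ such that $\varepsilon(\omega)\ge3c_1$ on the set $\{\omega\in[0,1]^p:d_*(\omega)\ge c_0\}$. This set has a $1/(np)$-net in the maximum norm with at most $(np)^p=e^{o(n)}$ points. Moving to the nearest net point changes each $z_i^\top\omega$ by $O(1/n)$. By Hoeffding's inequality and periodicity, with probability tending to one, $\sum_i|z_i^\top\omega|_\T^2\ge2c_1n$ whenever $d_*(\omega)\ge c_0$.

If $\sum_i\eta_i^2\le C_0n$, then all but $c_1n$ of the weights exceed a positive constant. Hence there is $c_2>0$ such that, simultaneously for all these logits,
\begin{equation}\label{eq:lower}
\sum_iw_i|z_i^\top\omega|_\T^2\ge c_2n\qquad\text{whenever }d_*(\omega)\ge c_0 .
\end{equation}

Now let $k\in\Z^n$ and $r=\|k-Z\omega\|<\sqrt{c_2n}$. By~\eqref{eq:lower}, $s\equiv d_*(\omega)<c_0$. Choose $m\in\Z^p$ with $|\omega-m|_*=s$. If $s>0$, put $j=\lceil c_0/s\rceil$. Then $c_0\le js\le2c_0$, so (b) gives $d_*(j\omega)\ge c_0$. Applying~\eqref{eq:lower} to $j\omega$ yields $c_2n\le j^2r^2$. Hence $s\le2c_0r/\sqrt{c_2n}$, which also holds if $s=0$. By~\eqref{eq:upper},
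\[
\|k-Zm\|\le r+\sqrt{2n}\,s\le Cr .
\]
Since $W\le n$, this is $K$-rigidity for a large enough constant $K$.
\end{proof}

\subsection{Setting C}

Write $\omega=(\omega_0,\omega')$, where $\omega_0$ is the intercept, and let $\bar z=n^{-1}\sum_i\E z_i$. The variances of the random entries are bounded above and below. Together with the assumption on $\E Z$, this gives
\begin{equation}\label{eq:noisy}
|\omega|_*^2-(\bar z^\top\omega)^2=\frac1n\sum_i\E\{(z_i-\bar z)^\top\omega\}^2\asymp\|\omega'\|_2^2 .
\end{equation}
So $|\cdot|_*$ is a norm, and (b) holds. Condition (a) follows from $|(z_i-\bar z)^\top\omega|\le C\sqrt p\,\|\omega'\|_2$.

For (c), the two consecutive atoms give $|\E\,\ee(tz_{ij})|\le1-c|t|_\T^2$. By independence,
\[
2\pi^2\,\E|z_i^\top\omega|_\T^2\ge1-|\E\,\ee(z_i^\top\omega)|\ge1-\exp\Big(-c\sum_{j\ge1}|\omega_j|_\T^2\Big).
\]
If $\varepsilon=\varepsilon(\omega)$ is below a small constant, we may thus shift $\omega'$ by an integer vector so that $\|\omega'\|_2^2\le C\varepsilon$. The triangle inequality and~\eqref{eq:noisy} then give $|\bar z^\top\omega|_\T^2\le C\varepsilon$. After an integer shift of $\omega_0$, we have $|\omega|_*^2\le C\varepsilon$. Hence Lemma~\ref{lem:random} applies.

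\subsection{Setting D}

Let $a$ be one vector of attributes. Put $a^A=\prod_{j\in A}a_j$ and $P(a)=\sum_{A\in\cA}\omega_Aa^A$, so that $|\omega|_*^2=\E P(a)^2$ and $\varepsilon(\omega)=\E|P(a)|_\T^2$.

Since $\cA$ is hierarchical, the functions $\chi_A=\prod_{j\in A}(a_j-\nu_j)$, $A\in\cA$, form an orthogonal basis of the same space. They satisfy $|\chi_A|\le1$ and $\E\chi_A^2\ge c$. So $|\cdot|_*$ is a norm, and (a) follows from the Cauchy--Schwarz inequality. If $A$ is a largest set with $\omega_A\ne0$, then the coefficient of $\chi_A$ in $P$ is $\omega_A$. This gives (b).

For (c), we show below that, if $P$ has degree at most $l$, where $l\ge1$ is bounded, then
\begin{equation}\label{eq:top}
\E|P(a)|_\T^2\ge c\min\Big(1,\sum_{|A|=l}|\omega_A|_\T^2\Big).
\end{equation}
Given~\eqref{eq:top}, suppose that $\varepsilon=\varepsilon(\omega)$ is small. For $|A|=l$, write $\omega_A=m_A+\sigma_A$ with $m_A$ a nearest integer. Then
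\[
P=\sum_{|A|=l}m_Aa^A+\sum_{|A|=l}\sigma_A\chi_A+P_1,
\]
where $P_1$ lies in the same space and has degree at most $l-1$. The first sum is integer valued, and the second has mean square at most $C\varepsilon$. Hence $\E|P_1(a)|_\T^2\le C\varepsilon$. Induction on $l$, starting from constants, proves (c).

It remains to prove~\eqref{eq:top}. By averaging over random partitions, we can split $[q]$ into blocks $B_1,\ldots,B_l$ such that the sets with one element in each block carry at least a fraction $l!/l^l$ of the sum in~\eqref{eq:top}. Let $a'$ be an independent copy of $a$, and let $\xi=a-a'$. Take the alternating sum of $P$ over the $2^l$ vectors that use either $a$ or $a'$ on each block. Monomials that miss a block cancel, and the result is
\[
G=\sum_{j_1\in B_1,\ldots,j_l\in B_l}\omega_{\{j_1,\ldots,j_l\}}\,\xi_{j_1}\cdots\xi_{j_l}.
\]
Each of the $2^l$ vectors has the law of $a$, and $G$ is symmetric. Therefore $\E\,\ee(G)$ is real, and
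\[
1-\E\,\ee(G)\le2\pi^24^l\,\E|P(a)|_\T^2 .
\]
As $\xi$ is integer valued, we may reduce the coefficients of $G$ to $[-1/2,1/2]$. Call the sum of their squares the mass of $G$. It suffices to show that $1-\E\,\ee(G)\ge c\min(1,\text{mass})$.

Suppose first that the mass is $s\le2\tau$, for a small constant $\tau$. Orthogonality gives $\E G^2\ge cs$. Bonami's inequality states that a polynomial $G_0$ of degree $l$ in independent uniform signs has $\E G_0^4\le9^l(\E G_0^2)^2$ \citep[Section 9.1]{odonnell}. Applied conditionally on the $|\xi_j|$, it gives $\E G^4\le9^ls^2$. If $\tau$ is small enough, then
\[
1-\E\,\ee(G)\ge2\pi^2\E G^2-C\,\E G^4\ge cs .
\]

Suppose next that the mass exceeds $2\tau$. Given the variables outside one block, the conditional expectation of $\ee(G)$ is a product over the indices of that block. Each factor has the form $\E\,\ee(t\xi_j)=|\E\,\ee(ta_j)|^2\in[0,1]$. Deleting an index from a block can therefore only increase $\E\,\ee(G)$. Delete indices until the product of blocks is minimal among those of mass at least $\tau$. If a single coefficient $\omega_A$ remains, then
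\[
1-\E\,\ee(G)\ge c\{1-\cos(2\pi\omega_A)\}\ge c\tau .
\]
Otherwise, split a block with at least two indices into two nonempty parts. By minimality each part carries mass below $\tau$, so the total mass lies in $[\tau,2\tau)$. The first case then gives $1-\E\,\ee(G)\ge c\tau$. This proves~\eqref{eq:top}, and Lemma~\ref{lem:random} completes the proof of Theorem~\ref{thm:designs}. \qed

\end{document}
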